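# An Elementary Consistency Proof for Counterfactual Learning with General Logging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) uses data logged under one policy to estimate the value of another. Narita, Okumura, Shimizu, and Yata (2022) proposed an OPE estimator that remains consistent when the logging policy is deterministic. Their proof relies on differential geometry and geometric measure theory. We give a short, self-contained proof of the same theorem from calculus and elementary probability. Randomized policies are handled by a projection of rank two, and deterministic policies by a one-dimensional substitution. No determinant or inverse matrix is computed. The proof also shows that several of the original regularity conditions are unnecessary.

## 1 Introduction

A decision maker often wants to know the value of a new policy before deploying it, using only the records of the current one. If the current policy is deterministic, those records show a single action at each context, so reweighting them cannot reveal the rewards of the other actions.

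Narita, Okumura, Shimizu, and Yata (2022), henceforth NOSY, address this problem by comparing actions near the decision boundaries of the logging policy. They average the policy over a small ball around each context and include that average in a linear regression. Their main theorem says that the resulting estimator is consistent when mean reward differences do not depend on the context.

The estimator is simple, but its consistency proof uses six auxiliary lemmas. It needs a regularity theorem for the signed distance function (Crasta and Malusa 2007), the area and coarea formulas, and an analysis of the Jacobian of normal coordinates. It then uses the volume of a spherical cap and explicitly solves two $3\times3$ linear systems. We prove the full theorem with one elementary lemma and none of these tools.

**Method.** For a deterministic policy, we cross the decision boundary along a fixed coordinate axis instead of along its normals. Fubini's theorem then suffices for the integration, and differentiability at a single point controls the ball average. Both sides of the limiting normal equations contain the same matrix, which cancels.

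For a randomized policy, we do not take the limit of the design matrix. Up to a negligible error, the regression uses the action indicator minus its propensity score, with two directions projected out. Removing two of $n$ directions from independent noise has no effect in the limit.

**Related Work.** The closest works are NOSY and Narita and Yata (2021), whose argument for binary treatments NOSY extend. We know of no other proof of the theorem. From their proof we keep the reduction to regression coefficients, the division into two cases, the half-space limit of the ball average, and the final variance bound.

Recent studies of boundary discontinuity designs analyze related limits with geometric measure theory (Cattaneo, Titiunik, and Yu 2025; Bugni, Crippa, and Restrepo 2026). The latter show that, for a continuous density, the side of the boundary on which a nearby observation falls is asymptotically independent of its position along the boundary. The same phenomenon underlies our cancellation. Shrinking boundary layers are also studied by Ambrosio, Colesanti, and Villa (2008) and Einmahl and Khmaladze (2011).

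The individual devices we use are standard. Local graphs and partitions of unity are textbook material (Munkres 1991), used in econometrics by Chernozhukov, Fernández-Val, and Luo (2018) and Chen and Gao (2025). Partialling out goes back to Frisch and Waugh (1933). Propensity score residuals appear in Robins, Mark, and Newey (1992), and the associated variance weights in Angrist (1998).

## 2 Framework

We work in the model of NOSY. There are $m$ actions, with integrable potential rewards $Y(1),\dots,Y(m)$. The context $X\in\mathbb R^p$ has density $f$ and support $\mathcal X$. A *policy* is a measurable map from $\mathbb R^p$ to distributions over actions.

A known logging policy $ML$ generates the action $A$ according to
$$\Pr(A=a\mid X,Y(1),\dots,Y(m))=ML(a|X).$$
The observed reward is $Y=Y(A)$. The data are $n$ independent copies $(Y_i,X_i,A_i)$ of $(Y,X,A)$.

**Prediction Target.** The value of a policy $\pi$ is
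$$V(\pi)=E\Big[\sum_{a=1}^m Y(a)\pi(a|X)\Big].$$

## 3 Learning with Infinite Data

Let $U$ be uniform on the open unit ball of $\mathbb R^p$. The *Approximate Propensity Score* with bandwidth $\delta$ is
$$p^{ML}_\delta(a|x)=E[ML(a|x+\delta U)].$$
It is positive when action $a$ is used near $x$, and so indicates where two actions can be compared. The following condition, Assumption 2 of NOSY, carries such local comparisons to all contexts.

**Assumption 1** (Constant Conditional Mean Differences). For each pair of actions $a,a'$, the difference $E[Y(a)|X]-E[Y(a')|X]$ almost surely equals a constant $\beta(a,a')$.

Under this assumption (see Appendix C.1),
$$V(\pi)=E[Y]+\sum_{a=2}^m\beta(a,1)\,E[\pi(a|X)-ML(a|X)].\tag{1}$$
The expectations in (1) involve only observables. It remains to learn the $m-1$ numbers $\beta(a,1)$.

## 4 Learning with Finite Data

**OPE Estimator.** For $a\ge2$, put
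$$q^{ML}_\delta(a|x)=\frac{p^{ML}_\delta(a|x)}{p^{ML}_\delta(a|x)+p^{ML}_\delta(1|x)},$$
with the convention $0/0=0$ throughout. Given a bandwidth $\delta_n$, let $\mathcal I_a$ be the set of $i$ with $A_i\in\{1,a\}$ and $0<q^{ML}_{\delta_n}(a|X_i)<1$. NOSY choose $(\hat\alpha_a,\hat\beta_a,\hat\gamma_a)$ to minimize
$$\sum_{i\in\mathcal I_a}\big(Y_i-\alpha-\beta\,1\{A_i=a\}-\gamma\,q^{ML}_{\delta_n}(a|X_i)\big)^2.\tag{2}$$
If there are several minimizers, any measurable choice may be used. The estimator is the sample version of (1):
$$\hat V(\pi)=\frac1n\sum_{i=1}^n\Big(Y_i+\sum_{a=2}^m\hat\beta_a\big(\pi(a|X_i)-ML(a|X_i)\big)\Big).\tag{3}$$

**Consistency.** The result we prove is Theorem 1 of NOSY, with the same hypotheses.

**Assumption 2** (Regularity Conditions). Every $a\in\{2,\dots,m\}$ satisfies the conditions listed in Appendix A.

**Theorem 1** (Consistency of $\hat V(\pi)$). *Let $\delta_n\to0$ and $n\delta_n\to\infty$. Under Assumptions 1 and 2, every policy $\pi$ satisfies $\hat V(\pi)\xrightarrow{p}V(\pi)$.*

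The proof is in Appendices B and C. It invokes Assumption 1 only through (1) and in the last line of each case. Without that assumption, $\hat\beta_a$ still converges to a weighted average of $E[Y(a)-Y(1)|X]$, as NOSY also observe. The limits are given in (7) and (9).

The proof uses only part of Assumption 2. When actions $1$ and $a$ are randomized against each other with positive probability, $E[Y^2]<\infty$ is the only regularity condition needed. This covers an A/B test segment with constant assignment probabilities, such as the one in NOSY's first experiment, where their condition (e) fails. When the policy is deterministic, the decision boundary may be Lipschitz instead of $C^2$. Appendix A justifies both claims.

## 5 Conclusion

The consistency of the NOSY estimator follows from a projection bound for randomized policies and a one-dimensional substitution for deterministic ones. The argument gives no convergence rate. Rates and confidence intervals would require quantitative control of the errors that we remove by dominated convergence.

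## A Regularity Conditions and Discussion

**Definition 1** ($C^2$ Set). A bounded open set $\Omega$ is $C^2$ if every $x_0\in\partial\Omega$ is the center of a ball $B$ with the following property. There is a $C^2$ diffeomorphism $\psi$ from $B$ onto an open subset of $\mathbb R^p$ whose last coordinate $\psi_p$ is positive on $B\cap\Omega$ and zero on $B\cap\partial\Omega$.

This is the standard definition, and the one NOSY's proof uses. Their printed version quantifies over points of the set instead of its boundary, which we read as a misprint because it would impose no restriction.

Fix $a\ge2$. Write $N(T,\rho)=\{x:\operatorname{dist}(x,T)<\rho\}$, and let
$$e(x)=\frac{ML(a|x)}{ML(a|x)+ML(1|x)},\qquad \mathcal X_{a,1}=\{x\in\mathcal X:ML(a|x)+ML(1|x)>0\},$$
$$\Omega=\{x\in\mathbb R^p:ML(a|x)=1\},\qquad\Gamma=\partial\Omega.$$
We speak of the *randomized case* if $\Pr(A\in\{1,a\},\,0<e(X)<1)>0$, and of the *deterministic case* otherwise. NOSY's conditions, with their lettering, are as follows.

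- **(a)** $\Pr(A\in\{1,a\})>0$.
- **(b)** Almost every point of $\mathcal X_{a,1}$ is a continuity point of $ML(a|\cdot)$ and $ML(1|\cdot)$.
- **(c)** For $j=0,1$, the set $\{x\in\mathcal X_{a,1}:e(x)=j\}$ has the same Lebesgue measure as its interior.
- **(d)** $E[Y^2]<\infty$.
- **(e)** In the randomized case, $\operatorname{Var}(e(X)\mid A\in\{1,a\},\,0<e(X)<1)>0$.

In the deterministic case, the following also hold for some $\rho>0$.

- **(f)** $ML(a|\cdot)=1_\Omega$.
- **(g)** $\Omega$ is a finite union of nonempty, bounded, open, connected $C^2$ sets at positive distances from one another.
- **(h1)** With $\mathcal H^{p-1}$ denoting Hausdorff measure, $\mathcal H^{p-1}(\Gamma)<\infty$, $\mathcal H^{p-1}(\Gamma\cap\partial\mathcal X_{a,1})=0$, and $\int_{\Gamma\cap\mathcal X_{a,1}}f\,d\mathcal H^{p-1}>0$.
- **(h2)** Almost everywhere on $N(\mathcal X_{a,1},\rho)\cap N(\Gamma,\rho)$, one of $ML(a|\cdot)$ and $ML(1|\cdot)$ equals $1$.
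- **(i)** On $N(\Gamma,\rho)$ and for $a'\in\{1,a\}$, the functions $f$ and $E[Y(a')|X=\cdot\,]$ are bounded and continuous, and $E[Y(a')^2|X=\cdot\,]$ is bounded.

### Discussion

We never use (c) or (e). From (h1) we use only that $f$ is positive at some point of $\Gamma\cap\mathcal X_{a,1}$.

From (g) we use only that $\Omega$ is bounded, open, and locally the region above a graph. Precisely, each $x_0\in\Gamma$ has an open neighborhood $O$ and orthonormal coordinates $(v,s)\in\mathbb R^{p-1}\times\mathbb R$ in which
$$\Omega\cap O=\{(v,s)\in O:s>g(v)\},\tag{4}$$
where $g:\mathbb R^{p-1}\to\mathbb R$ is $C^1$ with bounded gradient. When $p=1$, the variable $v$ is absent and $g$ is a constant.

To check (4), note that $\Omega$ coincides near $x_0$ with one of its $C^2$ pieces. Let $O$ be the preimage under $\psi$ of a small ball centered at $\psi(x_0)$. The set $O\cap\{\psi_p>0\}$ is connected, contains the nonempty set $O\cap\Omega$, and misses $\Gamma$. It therefore equals $O\cap\Omega$. Point the last axis along $\nabla\psi_p(x_0)\ne0$ and apply the implicit function theorem to obtain $g$ locally. Multiplying $g$ by a smooth cutoff and shrinking $O$ gives (4).

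Two classical facts (Evans and Gariepy 2015) give the extensions claimed in Section 4. Neither is needed for Theorem 1.

- Ball averages of a bounded measurable function converge to it almost everywhere (Lebesgue). This convergence is our only use of (b), so (b) can be dropped.
- A Lipschitz function is differentiable almost everywhere (Rademacher). The proof of Lemma B.1 needs only a Lipschitz bound on $g$ and its differentiability at almost every $v$. So (g) can be replaced by the requirement that $\Omega$ be bounded and open and satisfy (4) with Lipschitz $g$.

## B Notations and Lemma

Let $\Omega$ be a bounded open set satisfying (4) at every point of its boundary $\Gamma$. A prime denotes transposition. Define
$$p_\delta(x)=\Pr(x+\delta U\in\Omega),\qquad z_\delta=(1,1_\Omega,p_\delta)',\qquad G_\delta=1\{0<p_\delta<1\}\,z_\delta z_\delta'.$$
A ball that meets both $\Omega$ and its complement meets $\Gamma$. Hence $G_\delta$ vanishes outside $N(\Gamma,\delta)$.

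The corresponding objects for a half-space are
$$k(t)=\Pr(t+U_1>0),\qquad z(t)=(1,1\{t>0\},k(t))',\qquad \mathbf M=\int_{-1}^1z(t)z(t)'\,dt.$$
The function $k$ is continuous. It equals $0$ for $t\le-1$, equals $1$ for $t\ge1$, and is strictly increasing in between.

The matrix $\mathbf M$ is positive definite. Indeed, suppose $c_1+c_21\{t>0\}+c_3k(t)=0$ almost everywhere on $(-1,1)$. Continuity of $k$ forces $c_2=0$. Since $k$ is not constant, $c_3=c_1=0$.

**Lemma B.1.** *For every function $h$ continuous on a neighborhood of $\Gamma$, there is a number $\sigma(h)$ such that*
$$\frac1\delta\int h(x)G_\delta(x)\,dx\to\sigma(h)\,\mathbf M\qquad\text{as }\delta\to0.$$
*The map $\sigma$ is linear. If $h\ge0$ and $h$ is positive at some point of $\Gamma$, then $\sigma(h)>0$.*

*Proof.* First suppose that $h$ is continuous with compact support in a set $O$ as in (4). For small $\delta$, every $\delta$-ball centered in that support lies in $O$. We may therefore take $\Omega$ to be the whole region $\{s>g(v)\}$. Let $\Lambda$ be a Lipschitz constant of $g$, and put
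$$J(v)=\sqrt{1+\|\nabla g(v)\|^2},\qquad x_\delta=\big(v,\ g(v)+\delta J(v)t\big).$$
Fubini's theorem and the substitution $s=g(v)+\delta J(v)t$, made for each fixed $v$, give
$$\frac1\delta\int hG_\delta\,dx=\iint J(v)\,h(x_\delta)\,G_\delta(x_\delta)\,dt\,dv.$$

Fix $(v,t)$, and let $\nu$ be the unit vector $(-\nabla g(v),1)/J(v)$. For $u=(\bar u,u_p)$ in the unit ball, $x_\delta+\delta u\in\Omega$ exactly when
$$t+\nu\cdot u>\frac{g(v+\delta\bar u)-g(v)-\delta\nabla g(v)\cdot\bar u}{\delta J(v)}.$$
Let $\epsilon_\delta$ be the supremum over $u$ of the absolute value of the right side. Then $\epsilon_\delta\le2\Lambda$, and $\epsilon_\delta\to0$ because $g$ is differentiable at $v$. Since $\nu\cdot U$ has the same law as $U_1$,
$$k(t-\epsilon_\delta)\le p_\delta(x_\delta)\le k(t+\epsilon_\delta).\tag{5}$$

If $|t|<1$, then (5) gives $p_\delta(x_\delta)\to k(t)\in(0,1)$. As $1_\Omega(x_\delta)=1\{t>0\}$, it follows that $G_\delta(x_\delta)\to z(t)z(t)'$. If $|t|>1$, then (5) gives $G_\delta(x_\delta)=0$ for small $\delta$, and if $|t|>1+2\Lambda$ it gives this for every $\delta$.

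The integrand is thus uniformly bounded and vanishes outside a fixed bounded set of $(v,t)$. Dominated convergence gives the limit $\sigma(h)\mathbf M$, where
$$\sigma(h)=\int h(v,g(v))\,J(v)\,dv.$$
For $h\ge0$ this number is nonnegative. By continuity, it is positive if $h$ is also positive at a point of $\Gamma$.

For general $h$, cover the compact set $\Gamma$ by finitely many sets $O$ as in (4) on which $h$ is continuous. Choose finitely many continuous $\eta_j\ge0$, each with compact support in one of these sets, whose sum is $1$ near $\Gamma$. For small $\delta$ we have $hG_\delta=\sum_j\eta_jhG_\delta$. The limit and the positivity claim follow with $\sigma(h)=\sum_j\sigma(\eta_jh)$. Finally, $\sigma$ is linear because the limit is linear in $h$. ∎

## C Proofs

### C.1 Derivation of Equation (1)

Conditioning on $X$ and using Assumption 1, we have for every policy $\pi$
$$V(\pi)=E[Y(1)]+\sum_{a=2}^m\beta(a,1)E[\pi(a|X)].$$
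Subtract the same identity for $ML$, and note that $V(ML)=E[Y]$. ∎

### C.2 Proof of Theorem 1

By (1), (3), and the law of large numbers, it suffices to show that $\hat\beta_a\xrightarrow{p}\beta(a,1)$ for each $a\ge2$. Fix $a$, write $\delta=\delta_n$ and $q_\delta=q_\delta^{ML}(a|\cdot)$, and set
$$S=1\{A\in\{1,a\}\},\qquad D=1\{A=a\},\qquad W=S\,1\{0<q_\delta(X)<1\}.$$
Thus $W_i$ indicates whether observation $i$ enters the regression (2).

Let $\mu(x)=E[Y(1)|X=x]$ and $\tau(x)=E[Y(a)|X=x]-\mu(x)$. Almost surely on $\{S=1\}$, we have $X\in\mathcal X_{a,1}$ and
$$E[Y|X,A]=\mu(X)+\tau(X)D.\tag{6}$$

#### C.2.1 Consistency of $\hat\beta_a$ in the Randomized Case

Let $\xi=S(D-e(X))$. By the definition of $e$,
$$E[\xi|X,S]=0,\qquad E[\xi^2]=E[S\,e(X)(1-e(X))]>0.$$
Substituting $D=e(X)+\xi$ in (6) gives $E[\xi Y]=E[\xi^2\tau(X)]$.

**Step 1.** *Almost surely, $W(D-q_\delta(X))\to\xi$.*

*Proof.* Both sides vanish when $S=0$. When $S=1$, condition (b) gives $q_\delta(X)\to e(X)$ almost surely. If $0<e(X)<1$, then $W=1$ eventually, and the claim follows. If $e(X)\in\{0,1\}$, then $D=e(X)$ almost surely. In that event $D-q_\delta(X)\to0=\xi$, and the value of $W$ is irrelevant. ∎

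**Step 2.** *We have*
$$\hat\beta_a\xrightarrow{p}\frac{E[\xi^2\tau(X)]}{E[\xi^2]}.\tag{7}$$

*Proof.* Let $\mathbf Y$, $\boldsymbol\xi$, and $\mathbf d$ be the vectors in $\mathbb R^n$ with entries $Y_i$, $\xi_i$, and $W_i(D_i-q_\delta(X_i))$. Let $\Pi$ be the orthogonal projection onto the span of $(W_i)_i$ and $(W_iq_\delta(X_i))_i$.

The vector $\mathbf r=(I-\Pi)\mathbf d$ is the residual of the regressor $(W_iD_i)_i$ on these two other regressors, and it vanishes where $W_i=0$. The normal equations of (2) therefore give
$$\mathbf r'\mathbf Y=\hat\beta_a\|\mathbf r\|^2.$$

Conditionally on $(X_i,S_i)_{i\le n}$, the matrix $\Pi$ is fixed, and the $\xi_i$ are independent, centered, and bounded by $1$ in absolute value. Hence
$$E\|\Pi\boldsymbol\xi\|^2=E\sum_i\Pi_{ii}\xi_i^2\le E[\operatorname{tr}\Pi]\le2.$$
The decomposition $\mathbf r-\boldsymbol\xi=(I-\Pi)(\mathbf d-\boldsymbol\xi)-\Pi\boldsymbol\xi$ is orthogonal. By Step 1 and bounded convergence,
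$$\frac1nE\|\mathbf r-\boldsymbol\xi\|^2\le E\big[(W(D-q_\delta(X))-\xi)^2\big]+\frac2n\to0.$$

By (d), $\|\mathbf Y\|^2/n=O_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers now give $\mathbf r'\mathbf Y/n\xrightarrow{p}E[\xi Y]$ and $\|\mathbf r\|^2/n\xrightarrow{p}E[\xi^2]>0$. This proves (7). ∎

Under Assumption 1, the limit in (7) is $\beta(a,1)$.

#### C.2.2 Consistency of $\hat\beta_a$ in the Deterministic Case

Let $Z=(1,D,q_\delta(X))'$ be the vector of regressors, and take $\delta<\rho/2$. By (f), $D=1_\Omega(X)$ almost surely, and $p_\delta^{ML}(a|\cdot)$ is the function $p_\delta$ of Appendix B. We first replace the indicator $S$ by the continuous function
$$\chi(x)=\max\{0,\ 1-\operatorname{dist}(x,\mathcal X_{a,1})/\rho\}.$$

**Step 1.** *Almost surely, $WZZ'=\chi(X)G_\delta(X)$.*

*Proof.* We claim that $q_\delta(x)=p_\delta(x)$ for $x\in\mathcal X_{a,1}$. This is immediate if $p_\delta(x)\in\{0,1\}$. Otherwise $x\in N(\Gamma,\delta)$, so the $\delta$-ball around $x$ lies in the set named in (h2). The denominator of $q_\delta(x)$ is then $1$, which proves the claim. Consequently $WZZ'=S\,G_\delta(X)$ almost surely.

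It remains to check that $S=\chi(X)$ almost surely when $X\in N(\Gamma,\rho)$. If $S=1$, then $X\in\mathcal X_{a,1}$ and $\chi(X)=1$. If $S=0$, then (h2) and the existence of a density give $X\notin N(\mathcal X_{a,1},\rho)$ almost surely, so $\chi(X)=0$. ∎

**Step 2.** *Let $w=\chi f$ and $\theta=(\mu,\tau,0)'$. With $\sigma$ applied coordinatewise,*
$$\frac1{n\delta}\sum_{i=1}^nW_iZ_iZ_i'\xrightarrow{p}\mathbf M\,\sigma(w),\qquad\frac1{n\delta}\sum_{i=1}^nW_iZ_iY_i\xrightarrow{p}\mathbf M\,\sigma(w\theta).\tag{8}$$

*Proof.* Equation (6) says that $E[Y|X,A]=Z'\theta(X)$ when $W=1$. By Step 1, the two averages have means
$$\frac1\delta\int wG_\delta\,dx\qquad\text{and}\qquad\frac1\delta\int wG_\delta\theta\,dx.$$
By (i), $w$ and $w\theta$ are continuous near $\Gamma$. Lemma B.1 shows that these means converge to the limits in (8). In particular, the top left entry of the first gives $E[W]=O(\delta)$.

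The entries of $Z$ lie in $[0,1]$, and (i) bounds $E[Y^2|X,A]$ by a constant $C$ on $\{W=1\}$. Each entry of either average therefore has variance at most
$$\frac{(1+C)E[W]}{n\delta^2}=O\Big(\frac1{n\delta}\Big)\to0.$$
Chebyshev's inequality gives (8). ∎

By (h1), the nonnegative function $w$ is positive at some point of $\Gamma$, so $\sigma(w)>0$. The invertible matrix $\mathbf M$ cancels from the limiting normal equations, and (8) yields
$$(\hat\alpha_a,\hat\beta_a,\hat\gamma_a)'\xrightarrow{p}\frac{\sigma(w\theta)}{\sigma(w)},\qquad\text{so}\qquad\hat\beta_a\xrightarrow{p}\frac{\sigma(w\tau)}{\sigma(w)}.\tag{9}$$
Under Assumption 1, $w\tau=\beta(a,1)w$ almost everywhere, and hence everywhere near $\Gamma$ by continuity. The last limit is therefore $\beta(a,1)$, which completes the proof of Theorem 1. ∎
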